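\documentclass[preprint,11pt]{elsarticle}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb, amsfonts, amsmath, amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bX}{{\bf X}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bg}{{\bs\gamma}}
\newcommand{\bS}{{\bs\Sigma}}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Least-Square Limit in Binary Response Regressions with Multivariate Normal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least-square slopes offer a cheap way to rank predictors of a binary response. Chang (2014) justifies their use when the predictors are multivariate normal and the link is a scale mixture of normals: the slopes converge to an explicit multiple of their limit under a linear model. In this work, we derive that theorem from one elementary inequality. All standardized linear scores have the same distribution, so the score whose upper tail defines the response has the largest covariance with it. The first-order condition for this maximum gives both the direction of the limit and the constant. No skew-normal moments, conditional normal distributions or integration by parts are needed, and the argument also covers asymmetric links.
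\end{abstract}

\end{frontmatter}

\section{Introduction}

When predictors far outnumber individuals, it is common to discard most of them on the basis of small regressions before fitting a final model. Fan and Lv (2008) develops this strategy for linear models and Fan and Song (2010) for generalized linear models. The small regressions are misspecified, so one needs to know what they estimate. For a binary response fitted by least squares, the main theorem of Chang (2014) gives the answer in closed form. Its proof conditions the fitted predictors on the omitted ones, applies the skew-normal formulas of Arnold and Beaver (2000) twice, and recombines the results by block matrix algebra. Matthews and Badi (2014) treats a related problem with the same skew-normal moments.

Two shorter routes can be assembled from classical work. The first follows Brillinger (1982), who shows that least squares recovers the direction of a single index when the predictors are normal; see also Erdogdu, Bayati and Dicker (2016, Proposition 3.1). It rests on multivariate Gaussian integration by parts (Stein, 1981), after which Chang's constant is found by convolving two normal densities. The second writes the response as a thresholded normal variable, regresses the predictors on that variable, and evaluates a truncated normal mean, as in the biserial correlation of Pearson (1909). It rests on the theorem that uncorrelated, jointly normal variables are independent, or on the resulting linearity of conditional means, the property isolated by Li and Duan (1989). Each route is brief once its theorem about the joint normal law is granted.

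We show that neither theorem is needed. Their role can be taken by the inequality $xJ\le\max(x,0)$ for $J\in\{0,1\}$. The only facts about normality that remain are two which the other routes also use: linear combinations of the normal variables involved are normal, and the standard normal density satisfies $\phi'(t)=-t\phi(t)$.

The inequality is an old device. It underlies the lemma of Neyman and Pearson (1933) and the theorem of Chow (1961) on threshold functions. Closest to our use of it is the theory of zonoid trimming, in which barycenters of half-spaces are support points of convex bodies that are ellipsoids in the normal case (Koshevoy and Mosler, 1997; Kulik and Tymoshkevych, 2012). We invoke no result from these papers. Our contribution is to turn the device into a self-contained proof of Chang's theorem.

Section 2 states the theorem and the lemma behind it. Section 3 records the consequence for screening, and Section 4 concludes. Complete proofs are in Appendix A.

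\section{Regression Model Misspecification}

\subsection{Gaussian Response}

The linear model fixes the notation and the benchmark. Let $\bX=(X_1,\cdots,X_p)^T$ follow $MVN({\bf 0},\bS)$, which means that $\bb^T\bX\sim N(0,\bb^T\bS\bb)$ for every $\bb\in\RR^p$. Let $\bZ_1$ collect the $p_1$ fitted predictors and $\bZ_2$ the omitted ones. Partition $\bX$, the coefficient vector and the covariance matrix as
\[
\bX=\begin{bmatrix}\bZ_1\\ \bZ_2\end{bmatrix},\qquad
\bg=\begin{bmatrix}\bg_1\\ \bg_2\end{bmatrix},\qquad
\bS=\begin{bmatrix}\bS_{11}&\bS_{12}\\ \bS_{21}&\bS_{22}\end{bmatrix},
\]
where $\bS_{11}$ is nonsingular. The full matrix $\bS$ may be singular.

Given $n$ independent copies of $(\bX,Y)$, let $\tilde{\bs\beta}_1$ be the least-square slope of $Y$ on $\bZ_1$ and an intercept. It equals the inverse sample covariance matrix of $\bZ_1$ times the sample covariance of $\bZ_1$ and $Y$. For any response with finite variance, the strong law of large numbers therefore gives
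\begin{equation}\label{eq:LLN}
\tilde{\bs\beta}_1\longrightarrow{\bs\beta}_1^{LS}=\bS_{11}^{-1}Cov(\bZ_1,Y)
\quad\mbox{almost surely as } n\to\infty.
\end{equation}
If $Y$ is $\gamma_0+\bg^T\bX$ plus independent normal noise, then $Cov(\bX,Y)=\bS\bg$ and the limit is $\bg_1+\bS_{11}^{-1}\bS_{12}\bg_2$.

\subsection{Binary Response}

Write $\phi$ and $\Phi$ for the standard normal density and cumulative distribution function ({\em c.d.f.}), $\phi(\cdot;\mu,\tau^2)$ for the $N(\mu,\tau^2)$ density, and $I(\cdot)$ for the indicator. Suppose now that the true model is
\begin{equation}\label{eq:True}
Y|\bX\sim Ber(\pi_T),\qquad \pi_T=H_T(\gamma_0+\bg^T\bX),
\end{equation}
with
\begin{equation}\label{eq:Mix}
H_T(t)=\int_{\RR^+}\Phi(t/\sigma)q_T(\sigma)d\sigma .
\end{equation}
Here $q_T(\sigma)d\sigma$ stands for any probability distribution on $(0,\infty)$, discrete or continuous. The probit and logit links are of this form. A working link need not be specified, since $\tilde{\bs\beta}_1$ does not involve one. Define
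\[
c_1=\int_{\RR^+}\phi(0;\gamma_0,\sigma^2+\bg^T\bS\bg)q_T(\sigma)d\sigma .
\]
As in Chang (2014), this integral is taken to be finite. That is automatic when $\bg^T\bS\bg>0$, because the normal density in it is then bounded. The following is Theorem 1 of that paper.

\begin{thm}\label{th:main}
Under (\ref{eq:True}) and (\ref{eq:Mix}), $\tilde{\bs\beta}_1$ converges almost surely, and hence in probability, to
\[
{\bs\beta}_1^{LS}=\bS_{11}^{-1}Cov(\bZ_1,Y)=\left(\bg_1+\bS_{11}^{-1}\bS_{12}\bg_2\right)\times c_1 .
\]
\end{thm}

The theorem is obtained by averaging the next identity over $\sigma$. The identity is classical, and the simplification lies in its proof.

\begin{lm}\label{lm:tail}
Let $\varepsilon\sim N(0,1)$ be independent of $\bX$, let $\sigma\ge0$ satisfy $\sigma^2+\bg^T\bS\bg>0$, and let $J=I(\gamma_0+\bg^T\bX+\sigma\varepsilon\ge0)$. Then
\[
E(\bX J)=\bS\bg\,\phi(0;\gamma_0,\sigma^2+\bg^T\bS\bg).
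\]
\end{lm}

The idea is to hold the response $J$ fixed and vary the score $\bb^T\bX+\sigma\varepsilon$. After standardization, all these scores have the same distribution. For $\bb=\bg$, the event $J=1$ picks out exactly the largest values of the score, so no other $\bb$ gives a larger covariance with $J$. Lemma \ref{lm:tail} is the first-order condition for that maximum.

The case $\sigma=0$ of the lemma removes assumption (\ref{eq:Mix}).

\begin{thm}\label{th:any}
Under (\ref{eq:True}), let $H_T$ be any c.d.f.\ and let $\bg^T\bS\bg>0$. Then the conclusion of Theorem \ref{th:main} holds with $c_1=\int_{\RR}\phi(t;\gamma_0,\bg^T\bS\bg)\,dH_T(t)$.
\end{thm}

Proportionality for general links goes back to Brillinger (1982), and Chang (2014) gives this integral as a way to compute $c_1$ for normal mixtures. Theorem \ref{th:any} shows that the same formula holds for the complementary log-log link, which that paper excludes.

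\section{Variable Screenings}

Least-square screening ranks the predictors by the absolute values of their simple regression slopes. Write $\sigma_{jk}$ for the entries of $\bS$. Taking $\bZ_1=X_k$ in either theorem gives
\[
\beta_k^{LS}=c_1\Big(\gamma_k+\sum_{j\ne k}\sigma_{jk}\gamma_j/\sigma_{kk}\Big).
\]
The constant $c_1$ is positive and is the same for every $k$. Thus the population ranking agrees with that of the linear model, whichever {\em c.d.f.}\ serves as $H_T$. The failures of linear screening carry over as well. In the compound symmetry example of Chang (2014), the predictors have unit variances and common correlation $\rho$, and the index is $X_1+X_2+X_{10}-3\rho X_{15}$. Then $\beta_{15}^{LS}=c_1(-3\rho+3\rho)=0$ under every such link.

\section{Concluding Remarks}

In this work, the least-square limit is obtained from an extremal property of the true score. The calculation consists of one integral, $\int_{-a}^\infty t\phi(t)dt=\phi(a)$, and the gradient of one square root. Only univariate normal laws are used, no derivative is passed through an expectation, and the link is never differentiated. The distinction between fitted and omitted predictors, which accounts for most of the algebra in the original proof, enters only when the first $p_1$ coordinates of a vector are read off. The limit of the maximum likelihood estimator, the subject of Chang's second theorem, is not treated here.

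\section*{Appendix A}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $\sigma>0$, write $J_\sigma$ for the indicator in Lemma \ref{lm:tail}, so that $E(J_\sigma|\bX)=\Phi((\gamma_0+\bg^T\bX)/\sigma)$. Since $E(\bX)={\bf 0}$, equations (\ref{eq:True}) and (\ref{eq:Mix}) and the lemma give
\[
Cov(\bX,Y)=E\left[\bX H_T(\gamma_0+\bg^T\bX)\right]
=\int_{\RR^+}E(\bX J_\sigma)\,q_T(\sigma)d\sigma=c_1\bS\bg .
\]
Fubini's theorem applies because $0\le\Phi\le1$ and $E\|\bX\|<\infty$. The first $p_1$ coordinates read $Cov(\bZ_1,Y)=c_1(\bS_{11}\bg_1+\bS_{12}\bg_2)$, and (\ref{eq:LLN}) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:tail}]
Put $s(\bb)=(\sigma^2+\bb^T\bS\bb)^{1/2}$. For all $\bb$ near $\bg$ we have $s(\bb)>0$, and
\[
N_{\bb}=(\bb^T\bX+\sigma\varepsilon)/s(\bb)
\]
is standard normal. With $a=\gamma_0/s(\bg)$, we have $J=I(a+N_{\bg}\ge0)$. Hence
\[
E[(a+N_{\bb})J]\le E[\max(a+N_{\bb},0)]=E[\max(a+N_{\bg},0)]=E[(a+N_{\bg})J].
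\]
Cancelling $aE(J)$ gives
\[
E(N_{\bb}J)\le E(N_{\bg}J)=\int_{-a}^{\infty}t\phi(t)dt=\phi(a).
\]
Multiplying by $s(\bb)$, we obtain
\[
\bb^TE(\bX J)+\sigma E(\varepsilon J)\le\phi(a)\,s(\bb),\qquad\mbox{with equality at }\bb=\bg .
\]
Neither $J$ nor $a$ depends on $\bb$, so the left side is affine in $\bb$ and the right side is differentiable. Their difference has a local extremum at $\bg$, so their gradients agree there:
\[
E(\bX J)=\phi(a)\frac{\bS\bg}{s(\bg)}=\bS\bg\,\phi(0;\gamma_0,\sigma^2+\bg^T\bS\bg).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:any}]
Every {\em c.d.f.}\ satisfies $H_T(x)=\int_{\RR}I(x-t\ge0)\,dH_T(t)$. By Fubini's theorem and Lemma \ref{lm:tail}, applied with $\sigma=0$ and intercept $\gamma_0-t$,
\[
Cov(\bX,Y)=\int_{\RR}E\left[\bX I(\gamma_0-t+\bg^T\bX\ge0)\right]dH_T(t)
=\bS\bg\int_{\RR}\phi(t;\gamma_0,\bg^T\bS\bg)\,dH_T(t).
\]
Take the first $p_1$ coordinates and apply (\ref{eq:LLN}).
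\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arnold, B. C. and Beaver, R. J. (2000). Hidden truncation models. {\em Sankhy\=a A} 62, 23--35.
\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In {\em A Festschrift for Erich L. Lehmann}, 97--114. Wadsworth.
\item Chang, S.-M. (2014). Variable screenings in binary response regressions with multivariate normal predictors. arXiv:1401.4769.
\item Chow, C. K. (1961). On the characterization of threshold functions. In {\em Proceedings of the Symposium on Switching Circuit Theory and Logical Design}, 34--38.
\item Erdogdu, M. A., Bayati, M. and Dicker, L. H. (2016). Scalable approximations for generalized linear problems. arXiv:1611.06686.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em J. R. Statist. Soc. B} 70, 849--911.
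\item Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. {\em Ann. Statist.} 38, 3567--3604.
\item Koshevoy, G. and Mosler, K. (1997). Zonoid trimming for multivariate distributions. {\em Ann. Statist.} 25, 1998--2017.
\item Kulik, A. M. and Tymoshkevych, T. D. (2012). Lift zonoid and barycentric representation on a Banach space with a cylinder measure. arXiv:1211.2927.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\em Ann. Statist.} 17, 1009--1052.
\item Matthews, J. N. S. and Badi, N. H. (2014). Inconsistent treatment estimates from mis-specified logistic regression analyses of randomized trials. arXiv:1407.5509.
\item Neyman, J. and Pearson, E. S. (1933). On the problem of the most efficient tests of statistical hypotheses. {\em Phil. Trans. R. Soc. A} 231, 289--337.
\item Pearson, K. (1909). On a new method of determining correlation between a measured character A, and a character B, of which only the percentage of cases wherein B exceeds (or falls short of) a given intensity is recorded for each grade of A. {\em Biometrika} 7, 96--105.
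\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\em Ann. Statist.} 9, 1135--1151.
\end{list}

\end{document}
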